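\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cri}{\mathbf{Crit}}
\newcommand{\mc}{\mathscr{C}}
\newcommand{\pol}{\mathscr{P}}
\newcommand{\slope}{\mathfrak{m}^{\circ}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[Critical points of continuous selections]{On the number of critical points of continuous selections of polynomial functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

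\begin{document}

\begin{abstract}
Consider $r$ real polynomials of degree at most $d$ in $n$ variables with generic coefficients. Guo, Jiao and Kim proved that their continuous selections have finitely many Clarke critical points altogether, with a bound that grows at least exponentially in $r$. We show that for $d\ge2$ the best possible bound lies between $\binom{n+r}{n+1}(d/2)^n$ and $\binom{n+r}{n+1}d^n$. We determine it exactly when $r\le 2$, $d=1$ or $n=1$, and asymptotically when $r=o(\sqrt n)$. For fixed $n$, we show that a single selection can have $d^nr^{n+1-o(1)}$ local minimizers, and that the logarithm of the largest number of selections is $d^nr^{n+1-o(1)}$. We also raise the generic growth of a selection bounded from below from linear to the optimal order $d$, and deduce a global Lipschitzian error bound.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about counting the critical points of the {\itshape continuous selections} of polynomials $f_1,\ldots,f_r$ on $\RR^n$. These are the continuous functions $f$ such that $f(x)$ is always one of the numbers $f_1(x),\ldots,f_r(x)$. Following \cite{GJK}, we call them CSP functions. Any expression formed from the $f_i$ by maxima and minima is an example. A CSP function is locally Lipschitz, and a point is {\itshape critical} for it when the Clarke subdifferential there contains $0$.

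The critical point theory of continuous selections goes back to Jongen and Pallaschke \cite{JP}; see also \cite{BKS,Scholtes}, and \cite{CuiPang} for finiteness of stationary values in piecewise programs. The polynomial case was studied by Guo, Jiao and Kim \cite{GJK}. They proved that $r$ polynomials have finitely many continuous selections. Their main results \cite[Theorems 4.1--4.4]{GJK} concern generic polynomials of degree at most $d$. All the selections together then have at most
\begin{align*}
B_0(n,d,r):={}&(d+1)(2d+1)^{n+r-1}\\
&+\sum_{s=1}^{r-1}\binom rs\big[(r-s)(d+1)+1\big]\big[2(r-s)(d+1)+1\big]^{n+s}
\end{align*}
critical points, which are nondegenerate and have distinct values. Moreover, the slope of each selection stays away from zero at infinity, and a selection bounded from below grows at least linearly.

Let $M(n,d,r)$ be the smallest number that can replace $B_0(n,d,r)$ in this statement. Put
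\begin{equation}\label{eq:NA}
N_k:=\binom nk d^k(d-1)^{n-k},\qquad
A_k(r):=\binom{\lfloor\frac{r+k+1}{2}\rfloor}{k+1}+\binom{\lfloor\frac{r+k}{2}\rfloor}{k+1},
\end{equation}
\begin{equation}\label{eq:B}
B_-:=\sum_{k=0}^nA_k(r)N_k,\qquad B_+:=\sum_{k=0}^n\binom r{k+1}N_k .
\end{equation}
Our main result, Theorem \ref{th:main}, states that
\[
B_-\le M(n,d,r)\le B_+\qquad\text{for all } n,d,r\ge1 .
\]
For $r\ge2$ the two bounds differ by a factor of at most $2^{\min\{n,r-2\}}$. In fixed dimension and for $d\ge 2$, the true order is therefore $d^nr^{n+1}$, whereas $B_0$ exceeds $d^{n+r}$. For three quadratics in the plane, $B_0=76824$ and we obtain $15\le M\le19$. We also show that: (i) for $d\ge2$, the number $B_+$ bounds the number of critical {\itshape values} without any genericity; (ii) $M(n,d,r)$ has a closed form when $r\le2$, $d=1$ or $n=1$, and is asymptotic to $B_+$ when $d\ge2$ and $r=o(\sqrt n)$; (iii) for fixed $n$, a single selection can have $d^nr^{n+1-o(1)}$ local minimizers; (iv) for fixed $n$, the logarithm of the largest number of selections is $d^nr^{n+1-o(1)}$. We do not determine the exact value of $M(n,d,r)$ when $n,d\ge2$ and $r\ge3$.

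The number $N_k$ is the algebraic degree, found by Nie and Ranestad \cite{NR}, of a polynomial program with $k$ active constraints and all degrees equal to $d$. Summing such degrees over active sets is a known device (see, e.g., \cite{NYZ}), and our upper bound adapts it. Bolte, Hochart and Pauwels \cite{BHP} bound the singular perturbations of a polynomial constraint system by counting components of real algebraic sets, as is done in \cite{GJK}.

The main work here is the lower bound. It requires one tuple of polynomials for which the complex solutions are real for all active sets at once, and it requires control of the signs of the multipliers. We construct such a tuple by Viro's patchworking method \cite{Viro}, which Sturmfels \cite{Sturmfels} applied to real roots and Shustin \cite{Shustin} to critical points. Result (iii) starts from the long monotone paths of Balogh, Regev, Smyth, Steiger and Szegedy \cite{BRSSS}. It adapts the sawtooth construction by which Zanotti \cite{Zanotti} obtained piecewise affine functions with $r^{n+1-o(1)}$ pieces.

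The estimates at infinity in \cite{GJK} were recently extended by Jiao, Lee and Ph\d{a}m \cite[Theorem 4.1]{JLP} to convenient mappings that are nondegenerate at infinity on a semi-algebraic set. Their conclusions are again a constant lower bound for the slope and linear growth. For generic coefficients we obtain the optimal orders $\|x\|^{d-1}$ and $\|x\|^d$. It follows that the generic H\"olderian error bound of \cite[Corollary 5.1]{GJK} is in fact Lipschitzian. These last arguments are short and follow a standard pattern (cf. \cite{HaPham}).

\vskip 5pt
Section \ref{sec:pre} collects the tools we need. Section \ref{sec:csp} gives the bounds that hold for arbitrary coefficients. Section \ref{sec:gen} contains the main theorem and the other generic results. Section \ref{sec:eb} treats error bounds, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $n,d,r$ are positive integers and $[r]:=\{1,\ldots,r\}$. We write $\pol$ for the space of tuples $F=(f_1,\ldots,f_r)$ of real polynomials of degree at most $d$ in $x=(x_1,\ldots,x_n)$. A property holds for {\itshape generic} $F$ if it holds on an open and dense semi-algebraic subset of $\pol$. The symbols $\#$, $\co$ and $\|\cdot\|$ stand for cardinality, convex hull and Euclidean norm, and $e_1,e_2,\ldots$ are the unit coordinate vectors. We agree that $0^0=1$ and that $\binom ab=0$ for $0\le a<b$. A critical point of a smooth function is {\itshape nondegenerate} if the Hessian there is invertible. By the implicit function theorem, such a point persists under $C^2$-small perturbations.

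\subsection{Semi-algebraic and algebraic geometry}
We use the following facts from \cite{BCR} freely. A set defined by a first-order formula in polynomial inequalities is semi-algebraic. A semi-algebraic set has finitely many connected components, and it is nowhere dense if its interior is empty. Semi-algebraic maps do not raise dimension.

\begin{theorem}[Milnor \cite{Milnor}]\label{th:milnor}
An algebraic subset of $\RR^n$ defined by polynomials of degree at most $d$ has at most $d(2d-1)^{n-1}$ connected components.
\end{theorem}

\begin{theorem}[B\'ezout inequality {\cite[Example 12.3.1]{Fulton}}]\label{th:bezout}
Let $X$ be a complex projective algebraic set of pure dimension, and let $Y\subseteq X$ be the common zero set of $s$ forms of degree $e\ge1$. Then the degrees of the irreducible components of $Y$ add up to at most $e^s\deg X$.
\end{theorem}

\subsection{Polytopes and piecewise affine functions}
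The next three results are needed only for Theorems \ref{th:exact} and \ref{th:single}.

\begin{theorem}[Upper Bound Theorem \cite{McMullen}]\label{th:ubt}
A polytope of dimension $D<r$ with at most $r$ facets has at most
$\binom{r-\lceil D/2\rceil}{r-D}+\binom{r-\lfloor D/2\rfloor-1}{r-D}$ vertices.
\end{theorem}

\begin{theorem}[{\cite[Corollary 2.1]{BKS}}]\label{th:maxmin}
Every continuous selection of affine functions $\ell_1,\ldots,\ell_s$ on $\RR^n$ equals $\max_{I\in\mathcal I}\min_{i\in I}\ell_i$ for some family $\mathcal I$ of nonempty subsets of $[s]$.
\end{theorem}

\begin{theorem}[{\cite{BRSSS}; see also \cite[Corollary 3.5]{Zanotti}}]\label{th:paths}
There is $c_0>0$ such that, for all large $m$, some continuous selection of $m$ affine functions on $\RR$ changes its slope at no fewer than $m^2e^{-c_0\sqrt{\log m}}$ points.
\end{theorem}

\subsection{Subdifferentials and slope}
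For a locally Lipschitz function $f:\RR^n\to\RR$, let $\partial^\circ f(x)$ be its Clarke subdifferential \cite{Clarke}, and let
\[
\slope_f(x):=\min\{\|\zeta\|:\zeta\in\partial^\circ f(x)\}.
\]
The slope $\slope_f$ is lower semicontinuous. Its zeros form the set $\cri(f)$ of critical points, which contains all local minimizers. If $f$ is a continuous selection of $C^1$-functions $f_1,\ldots,f_r$, then
\begin{equation}\label{eq:clarke}
\partial^\circ f(x)\subseteq\co\{\nabla f_i(x):i\in I(f,x)\},\qquad I(f,x):=\{i:f_i(x)=f(x)\},
\end{equation}
by \cite[Proposition 4.3.1]{Scholtes}. Equality holds when $f=\max_if_i$ \cite[Proposition 2.3.12]{Clarke}. We need the following elementary form of Ekeland's principle.

\begin{lemma}\label{lem:ekeland}
Let $f$ be locally Lipschitz, and suppose that $f>\gamma$ on the closed ball of radius $\rho>0$ about $x$. Then this ball contains a point $y$ with $f(y)\le f(x)$ and $\slope_f(y)\le(f(x)-\gamma)/\rho$.
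\end{lemma}
\begin{proof}
Let $y$ minimize $f+\frac{f(x)-\gamma}{\rho}\|\cdot-x\|$ on the ball. On the boundary this function exceeds its value $f(x)$ at the center. So $y$ is an interior point, and the sum rule for $\partial^\circ$ gives the claim.
\end{proof}

\section{Continuous selections of arbitrary polynomials}\label{sec:csp}

No genericity is assumed in this section. For $F\in\pol$, let $\mc(F)$ be the set of continuous selections of $f_1,\ldots,f_r$ on $\RR^n$, and put $\cri(\mc(F)):=\bigcup_{f\in\mc(F)}\cri(f)$.

We first make the finiteness of $\mc(F)$, proved in \cite[Theorem 3.1]{GJK}, quantitative. The count of components in the proof is classical (cf. \cite{BPR,Warren}).

\begin{theorem}\label{th:number}
For every $F\in\pol$,
\[
\log_2\#\mc(F)\le d(2d-1)^{n-1}\sum_{s=1}^{n+1}2^s\binom rs .
\]
\end{theorem}
\begin{proof}
Let $\Omega:=\{(x,t)\in\RR^{n+1}:t\ne f_i(x)\text{ for all }i\}$. The graph of $f\in\mc(F)$ misses $\Omega$, so each component of $\Omega$ lies either above or below it. As $\Omega$ is dense, $f$ is determined by the set of components below its graph. It therefore suffices to bound the number of components.

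Pick a point in each component. Choose $\varepsilon_1,\ldots,\varepsilon_r>0$ so small that all these points lie in
\[
S:=\{(x,t):|t-f_i(x)|\ge\varepsilon_i\text{ for all }i\}\subseteq\Omega .
\]
A semi-algebraic image of $\RR^{n+1}$ in $\RR^{n+2}$ is nowhere dense. So we may also arrange that at most $n+1$ of the equalities $|t-f_i(x)|=\varepsilon_i$ hold at any point. The set $S$ has at least as many components as $\Omega$.

Let $D$ be a component of $S$. Take $p\in D$ at which the set $J$ of indices with equality is largest. Then $J\neq\emptyset$, since otherwise $D$ would be a proper open and closed subset of $\RR^{n+1}$. For suitable signs $\sigma_i$, the point $p$ lies in
\[
V:=\{(x,t):t-f_i(x)=\sigma_i\varepsilon_i,\ i\in J\}.
\]
By the choice of $J$, the other inequalities are strict on $V\cap D$. Hence $V\cap D$ is open and closed in $V$, and $D$ contains a component of $V$. Eliminating $t$ and applying Theorem \ref{th:milnor}, we see that $V$ has at most $d(2d-1)^{n-1}$ components. Summing over $J$ and the signs completes the proof.
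\end{proof}

To count critical points, we pass to a family of smooth functions.

\begin{definition}
For $J=\{i_0<\cdots<i_k\}\subseteq[r]$ with $0\le k\le n$, put
\[
L_J(x,\mu):=f_{i_k}(x)+\sum_{j=0}^{k-1}\mu_j\big(f_{i_j}(x)-f_{i_k}(x)\big),\qquad \mu=(\mu_0,\ldots,\mu_{k-1}).
\]
The {\itshape multipliers} are $\mu_0,\ldots,\mu_{k-1}$ and $\mu_k:=1-\sum_{j<k}\mu_j$. A critical point of $L_J$ is {\itshape admissible} if it is real and all its multipliers are nonnegative.
\end{definition}

Thus $(x,\mu)$ is critical for $L_J$ exactly when
\begin{equation}\label{eq:kkt}
f_{i_0}(x)=\cdots=f_{i_k}(x)\quad\text{and}\quad\sum_{j=0}^k\mu_j\nabla f_{i_j}(x)=0 .
\end{equation}
Let $Z_J$ be the set of complex solutions of \eqref{eq:kkt} at which the vectors $\nabla f_{i_j}(x)$ are affinely independent.

\begin{proposition}\label{prop:lagr}
If $(x,\mu)$ is an admissible critical point of $L_J$, then $x\in\cri(\mc(F))$. Conversely, if $f\in\mc(F)$ and $x\in\cri(f)$, then for some $J$ there is an admissible point $(x,\mu)\in Z_J$ with $L_J(x,\mu)=f(x)$.
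\end{proposition}
\begin{proof}
In the first case $x$ is critical for $\max_{i\in J}f_i\in\mc(F)$. In the second case, \eqref{eq:clarke} and Carath\'eodory's theorem express $0$ as a convex combination of affinely independent vectors $\nabla f_i(x)$, $i\in J$, with $J\subseteq I(f,x)$.
\end{proof}

\begin{theorem}\label{th:values}
Let $d\ge2$ and $F\in\pol$. If $\#J=k+1$, then $Z_J$ has at most $N_k$ irreducible components. Consequently, the functions in $\mc(F)$ have at most $B_+$ critical values altogether.
\end{theorem}
\begin{proof}
Let $V\subseteq\CC^n$ be the set where the $k$ polynomials $f_{i_j}-f_{i_k}$, $j<k$, vanish and have linearly independent gradients. We may assume $V\ne\emptyset$. Its closure $X$ in $\PP^n(\CC)$ has pure dimension $n-k$. It is a union of components of the zero set of $k$ forms of degree $d$, so $\deg X\le d^k$ by Theorem \ref{th:bezout}.

Since $d\ge2$, the forms of bidegree $(d-1,1)$ embed $X\times\PP^k(\CC)$ in a projective space. Let $H$ and $H'$ be the hyperplane classes of the two factors. The degree of the image is
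\[
\big((d-1)H+H'\big)^n\cdot[X\times\PP^k]=\binom nk(d-1)^{n-k}\deg X\le N_k .
\]
Use $(\mu_0:\cdots:\mu_k)$ as coordinates on $\PP^k$. After homogenization in $x$, the $n$ equations $\sum_j\mu_j\nabla f_{i_j}(x)=0$ are linear in this embedding. By Theorem \ref{th:bezout}, their zero set has at most $N_k$ irreducible components. The same holds for its Zariski open subset $Z_J$.

The differential of $L_J$ vanishes on $Z_J$, so $L_J$ is constant on each component. The last assertion now follows from Proposition \ref{prop:lagr} by summing over $J$.
\end{proof}

\section{Continuous selections of generic polynomials}\label{sec:gen}

Recall that $M(n,d,r)$ is the least integer such that $\#\cri(\mc(F))\le M(n,d,r)$ for generic $F\in\pol$. We begin with the upper bound.

\begin{proposition}\label{prop:upper}
For generic $F$, we have $\#\cri(\mc(F))\le B_+$.
\end{proposition}
\begin{proof}
Let $d\ge2$, and let $\Sigma$ be the semi-algebraic set of those $F$ for which some $L_J$ has a degenerate real critical point. Take any $F$ and replace each $f_i$ by $f_i+\langle\zeta,x\rangle+b_i$. This adds the constant vector $(\zeta,(b_{i_j}-b_{i_k})_{j<k})$ to $\nabla L_J$. By Sard's theorem, the new tuple lies outside $\Sigma$ for almost all $(\zeta,b)\in\RR^n\times\RR^r$. Hence $\Sigma$ is nowhere dense. For $F\notin\Sigma$, every real point of $Z_J$ is isolated in $Z_J$, and so is an irreducible component. Proposition \ref{prop:lagr} and Theorem \ref{th:values} give the bound.

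Let $d=1$. For generic $F$, any $n$ or fewer of the constant vectors $\nabla f_i$ are linearly independent. Then $Z_J$ is empty for $\#J\le n$, and it has at most one point for $\#J=n+1$. This gives the bound $\binom r{n+1}=B_+$.
\end{proof}

For lower bounds, a single suitable tuple is enough.

\begin{lemma}\label{lem:separate}
Suppose that, for some $F^0\in\pol$, the functions $L_J$ have altogether $K$ nondegenerate real critical points whose multipliers are all positive. Then $M(n,d,r)\ge K$.
\end{lemma}
\begin{proof}
These points persist with the same properties, and depend continuously on $F$, in an open neighborhood $W$ of $F^0$. Their $x$-parts lie in $\cri(\mc(F))$, and we have to make them distinct.

Two of the points with the same $J$ cannot have the same $x$. Otherwise the segment between them would satisfy \eqref{eq:kkt}, contradicting nondegeneracy.

Now take two points belonging to $J\ne J'$, with $i\in J\setminus J'$, say. The set of $F\in W$ for which their $x$-parts agree is closed in $W$. Given such an $F$, add to $f_i$ a small nonzero constant if $\#J\ge2$, or a small nonzero linear form if $J=\{i\}$. The point belonging to $J'$ does not move, while the old $x$ no longer satisfies \eqref{eq:kkt} for $J$. So this closed set has empty interior.

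Therefore $\#\cri(\mc(F))\ge K$ on a nonempty open set, and that set meets every dense subset of $\pol$.
\end{proof}

We now describe the construction. Put
\[
\Delta:=\{z\in\ZZ^n:0\le z_1\le\cdots\le z_n\le d\},\qquad |z|:=z_1+\cdots+z_n .
\]
On $(\RR\setminus\{0\})^n$ we use the coordinates $w:=(x_1/x_2,\ldots,x_{n-1}/x_n,x_n)$. As $z$ runs over $\Delta$,
\[
w^z=x_1^{z_1}x_2^{z_2-z_1}\cdots x_n^{z_n-z_{n-1}}
\]
runs over the monomials in $x$ of degree at most $d$. With $C:=nr(d+1)$ and a parameter $\tau>0$, define for $i\in[r]$
\[
\omega(z,i):=C\Big(\sum_lz_l^2+\sum_{l<m}(z_l-z_m)^2\Big)-i|z|,\qquad
g_i(x):=\sum_{z\in\Delta}\tau^{\omega(z,i)}w^z .
\]
The quadratic part of $\omega$ is a standard lifting function for Freudenthal's triangulation \cite{Freudenthal}. The proof below verifies directly all that we use about it.

\begin{proposition}\label{prop:patch}
Let $\tau>0$ be small enough. Then for every $J=\{i_0<\cdots<i_k\}\subseteq[r]$ with $k\le n$, the function
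\[
G_J(x,\lambda_0,\ldots,\lambda_{k-1}):=\sum_{j=0}^k\lambda_jg_{i_j}(x),\qquad\lambda_k:=1,
\]
has $N_k$ distinct nondegenerate real critical points at which $(-1)^{k-j}\lambda_j>0$ for all $j$.
\end{proposition}
\begin{proof}
There are finitely many $J$, so we may fix one. Put $\nu:=n+k$. We attach one critical point to each word of a certain kind.

\smallskip
{\itshape Step 1: the words.} A {\itshape word} is a sequence $a=(a_1,\ldots,a_\nu)$ of letters from $\{-1,0,\ldots,d-1\}$, exactly $k$ of which equal $-1$, such that
\[
a_s\ne a_{s+1}\quad(0\le s\le\nu),\qquad\text{where } a_0:=-1,\quad a_{\nu+1}:=0 .
\]
Each letter $-1$ of a word directly follows one of its $n$ nonnegative letters. So the letters $-1$ can be placed in $\binom nk$ ways. Now fill in the other letters from right to left. There are $d$ choices for a letter followed by $-1$, and $d-1$ choices for any other. Hence there are exactly $N_k$ words.

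\smallskip
{\itshape Step 2: the chain of a word.} Let $c_1,\ldots,c_n$ be the nonnegative letters of $a$, in order. Let $\pi$ be the permutation of $[n]$ for which $\pi(l)<\pi(m)$ if and only if either $c_l<c_m$, or $c_l=c_m$ and $l>m$. Define $b\in\ZZ^n$ by $b_{\pi(m)}:=c_m$, and put
\[
p_m:=b+e_{\pi(1)}+\cdots+e_{\pi(m)}\qquad(0\le m\le n).
\]
The entries of $b$ are nondecreasing and at most $d-1$. Among equal entries, those further to the right are raised first. Thus every $p_m$ lies in $\Delta$.

For $1\le j\le k$, let $m_j$ be the number of nonnegative letters before the $j$th letter $-1$ of $a$. Put $m_0:=0$, $m_{k+1}:=n$ and
\[
\Gamma_a:=\{(p_m,j):0\le j\le k,\ m_j\le m\le m_{j+1}\}.
\]
When its elements $(z,j)$ are ordered by $|z|+j$, this set is a chain of $\nu+1$ elements from $(p_0,0)$ to $(p_n,k)$. If $a_s=-1$, the $s$th step raises $j$ by one. Otherwise it raises a coordinate of $z$ from $a_s$ to $a_s+1$. In particular, $\Gamma_a$ determines $a$.

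\smallskip
{\itshape Step 3: the terms of the chain can be made dominant.} We claim that there are $\xi\in\RR^n$ and $\eta_0,\ldots,\eta_k\in\RR$ such that
\begin{equation}\label{eq:E}
E(z,j):=\omega(z,i_j)-\langle\xi,z\rangle-\eta_j
\end{equation}
is nonnegative on $\Delta\times\{0,\ldots,k\}$ and vanishes exactly on $\Gamma_a$.

Write $y_m:=z_{\pi(m)}-c_m$, and put $\kappa_m:=i_j$ for $m_j<m\le m_{j+1}$. Set
\begin{align*}
Q_1(z)&:=\sum_my_m(y_m-1)+\sum_{l<m}(y_l-y_m)(y_l-y_m-1),\\
Q_2(z,j)&:=\sum_{m}(\kappa_m-i_j)y_m-\sum_{m\le m_j}(\kappa_m-i_j).
\end{align*}
Since $\sum_my_m=|z|-|b|$, the function $E:=CQ_1+Q_2$ has the form \eqref{eq:E}.

On $\ZZ^n$, the function $Q_1$ takes nonnegative integer values. It vanishes exactly when $1\ge y_1\ge\cdots\ge y_n\ge0$, that is, at $p_0,\ldots,p_n$. For $z\in\Delta$ we have $|Q_2|\le(r-1)(nd+n)<C$. Hence $E(z,j)>0$ unless $z=p_l$ for some $l$. In that case
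\[
E(p_l,j)=
\begin{cases}
\sum_{m_j<m\le l}(\kappa_m-i_j)&\text{if } l\ge m_j,\\[2pt]
\sum_{l<m\le m_j}(i_j-\kappa_m)&\text{if } l<m_j .
\end{cases}
\]
The difference $\kappa_m-i_j$ is negative for $m\le m_j$, zero for $m_j<m\le m_{j+1}$, and positive for $m>m_{j+1}$. This proves the claim.

Now substitute $w_l=\tau^{-\xi_l}\bar w_l$ and $\lambda_j=\tau^{\eta_k-\eta_j}\bar\lambda_j$, so that $\bar\lambda_k=1$. The terms of $G_J$ become
\begin{equation}\label{eq:term}
\lambda_j\tau^{\omega(z,i_j)}w^z=\tau^{\eta_k+E(z,j)}\,\bar\lambda_j\bar w^z .
\end{equation}
As $\tau\to0$, the polynomial $\tau^{-\eta_k}G_J$ in $(\bar w,\bar\lambda)$ therefore tends coefficientwise to
\[
P:=\sum_{(z,j)\in\Gamma_a}\bar\lambda_j\bar w^z .
\]

\smallskip
{\itshape Step 4: a critical point of $P$.} Let $P_0,\ldots,P_\nu$ be the monomials of $P$ in the order of the chain, and put $\rho_s:=P_s/P_{s-1}$. These ratios are the variables $\bar w_l$ and the quotients $\bar\lambda_j/\bar\lambda_{j-1}$, each occurring once. So they are coordinates on $(\RR\setminus\{0\})^\nu$. We have $P_0=\bar\lambda_0\bar w^b=\prod_s\rho_s^{a_s}$, and hence
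\[
P=\sum_{s=0}^\nu\rho^{v_s},\qquad v_s:=a+e_1+\cdots+e_s\in\ZZ^\nu .
\]
Put $\beta_s:=a_{s+1}-a_s$ for $0\le s\le\nu$. These numbers are nonzero by the definition of a word. Since $\sum_{s\ge0}\beta_s=1$ and $\sum_{s\ge l}\beta_s=-a_l$, we get
\begin{equation}\label{eq:rel}
\sum_{s=0}^\nu\beta_sv_s=0 .
\end{equation}
The $\nu+1$ vectors $v_s$ span $\RR^\nu$, so \eqref{eq:rel} is their only linear relation up to a factor.

Consider the real point $\rho^*$ with $\rho_s^*:=\beta_s/\beta_{s-1}$. At this point $P_s=\theta\beta_s$ for all $s$, with a common factor $\theta\ne0$. In the local coordinates $\log|\rho_s|$, the gradient of $P$ at $\rho^*$ is $\theta\sum_s\beta_sv_s=0$, and the Hessian is $\theta\sum_s\beta_sv_sv_s^T$. Let $h$ be in the kernel of the Hessian. Then $\sum_s\beta_s\langle v_s,h\rangle v_s=0$, so $\langle v_s,h\rangle$ does not depend on $s$. As $v_s-v_{s-1}=e_s$, we get $h=0$. Thus $\rho^*$ is a nondegenerate critical point.

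If $a_s=-1$, then $a_{s-1}\ge0$ and $a_{s+1}\ge0$, so that
\[
\rho_s^*=-\frac{a_{s+1}+1}{a_{s-1}+1}<0 .
\]
Hence all quotients $\bar\lambda_j/\bar\lambda_{j-1}$ are negative at $\rho^*$, that is, $(-1)^{k-j}\bar\lambda_j>0$.

\smallskip
{\itshape Step 5: conclusion.} For small $\tau$, the function $G_J$ has a nondegenerate real critical point whose rescaled coordinates tend to $\rho^*$ as $\tau\to0$. It has the required signs. By \eqref{eq:term}, the terms of $G_J$ that have the largest order of magnitude at this point, as $\tau\to0$, are exactly those indexed by $\Gamma_a$. Different words have different chains, so for small $\tau$ they give different points.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For all $n,d,r\ge1$,
\[
\sum_{k=0}^nA_k(r)\binom nkd^k(d-1)^{n-k}\le M(n,d,r)\le\sum_{k=0}^n\binom r{k+1}\binom nkd^k(d-1)^{n-k},
\]
where $A_k(r)$ is given by \eqref{eq:NA}.
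\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{prop:upper}. For the lower bound, fix $\tau$ as in Proposition \ref{prop:patch}. For $\varepsilon>0$, put
\[
f_i:=(-\varepsilon)^ig_i\qquad(i\in[r]).
\]
Given $J=\{i_0<\cdots<i_k\}$, substitute $\mu_j=(-\varepsilon)^{i_k-i_j}\lambda_j$ for $j<k$. Then
\[
(-\varepsilon)^{-i_k}L_J=G_J-\Big(\sum_{j<k}(-\varepsilon)^{i_k-i_j}\lambda_j\Big)g_{i_k},
\]
which tends to $G_J$ as $\varepsilon\to0$. So for small $\varepsilon$, every $L_J$ has $N_k$ nondegenerate real critical points. At each of them $\mu_k$ is close to $1$, and $\mu_j$ has the sign $(-1)^{(i_k-i_j)+(k-j)}$. All multipliers are therefore positive when $J$ is {\itshape alternating}, meaning that every difference $i_{j}-i_{j-1}$ is odd.

It remains to count the alternating sets of size $k+1$. If $i_0$ is odd, the numbers $(i_j+j+1)/2$ form an arbitrary strictly increasing sequence of integers between $1$ and $\lfloor(r+k+1)/2\rfloor$. If $i_0$ is even, the numbers $(i_j+j)/2$ form an arbitrary strictly increasing sequence of integers between $1$ and $\lfloor(r+k)/2\rfloor$. So there are $A_k(r)$ such sets, and Lemma \ref{lem:separate} gives $M(n,d,r)\ge B_-$.
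\end{proof}

\begin{remark}
Intersecting generic sets, we may combine the bound $B_+$ with the strict complementarity, nondegeneracy and distinctness of critical values given by \cite[Theorems 4.1 and 4.2]{GJK}. Note also that the tuple just constructed yields $B_+$ real critical points of the functions $L_J$. Thus only the sign conditions on the multipliers can make $M(n,d,r)$ smaller than $B_+$.
\end{remark}

The next statement compares the two bounds in \eqref{eq:B}.

\begin{corollary}\label{cor:ratio}
The following hold.
\begin{enumerate}[\upshape (i)]
\item If $d\ge2$, then $\binom{n+r}{n+1}(d/2)^n\le M(n,d,r)\le\binom{n+r}{n+1}d^n$.
\item If $r\ge2$, then $B_+\le2^{\min\{n,r-2\}}B_-$.
\item $M(n,d,1)=(d-1)^n$ and $M(n,d,2)=2(d-1)^n+nd(d-1)^{n-1}$.
\item If $r\le n+1$, then $B_+\le\big(\frac{n+1}{n+2-r}\big)^rB_-$. Hence $M(n,d,r)/B_+\to1$ as $r^2/n\to0$, uniformly in $d\ge2$.
\end{enumerate}
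\end{corollary}
\begin{proof}
Given $\{i_0<\cdots<i_k\}\subseteq[r]$, keep $i_0$ and lower every even difference $i_j-i_{j-1}$ by one. This gives an alternating set, and each alternating set arises at most $2^k$ times. Thus
\[
A_k(r)\ge2^{-k}\binom r{k+1}.
\]
Now (i) follows from $d/2\le d-1\le d$ and $\sum_k\binom r{k+1}\binom nk=\binom{n+r}{n+1}$. Since $A_k(r)=\binom r{k+1}$ for $k=0$ and for $k\ge r-1$, we also get (ii) and (iii).

For (iv), put $q:=\frac{r-1}{n+2-r}$. For $1\le k\le r-1$ we have $N_{k-1}=\frac{k}{n-k+1}\cdot\frac{d-1}dN_k\le qN_k$. Therefore $B_+\le(1+q)^rN_{r-1}\le(1+q)^rB_-$.
\end{proof}

In two further cases we can find $M(n,d,r)$ for every $r$. The first is the Upper Bound Theorem in dual form, and there the alternating sets correspond to Gale's evenness condition (see \cite{Ziegler}). The second shows that $M$ can lie strictly between $B_-$ and $B_+$, as it does for $n=1$, $d\ge2$ and $r\ge3$.

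\begin{theorem}\label{th:exact}
For all $n,d,r\ge1$,
\[
M(n,1,r)=A_n(r)\qquad\text{and}\qquad M(1,d,r)=(d-1)\binom{r+1}2+\Big\lfloor\frac{r^2}4\Big\rfloor .
\]
\end{theorem}
\begin{proof}
Let $d=1$, so that $B_-=A_n(r)$. Take $F$ generic as in the proof of Proposition \ref{prop:upper}. Each critical point comes from the unique point of some $Z_J$ with $\#J=n+1$. Its multipliers are positive, because any $n$ gradients are linearly independent. Extended by zeros, they form a vertex with support $J$ of the polytope
\[
\Pi:=\Big\{\mu\in\RR^r:\mu\ge0,\ \sum_i\mu_i=1,\ \sum_i\mu_i\nabla f_i=0\Big\}.
\]
Near such a vertex the coordinates outside $J$ can take any small positive values. So if there is a critical point, then $\dim\Pi=r-n-1$. As $\Pi$ has at most $r$ facets, Theorem \ref{th:ubt} shows that it has at most $A_n(r)$ vertices. This proves the first formula.

Let $n=1$. For generic $F$, the coefficients $\alpha_i$ of $x^d$ in the $f_i$ are nonzero and distinct, and each $f_i-f_j$ with $i\neq j$ has $d$ simple complex roots. A singleton $J$ contributes at most $d-1$ critical points, and a pair at most $d$. At a root of $f_i-f_j$, the multiplier of $f_j$ is $f_i'/(f_i'-f_j')$, which is the residue of $f_i'/(f_i-f_j)$ there. These $d$ residues add up to $d\alpha_i/(\alpha_i-\alpha_j)$. If $\alpha_i\alpha_j>0$, this sum lies outside $[0,d]$, so at most $d-1$ of the roots are admissible. At most $\lfloor r^2/4\rfloor$ pairs have $\alpha_i\alpha_j<0$. Hence
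\[
M(1,d,r)\le r(d-1)+\binom r2(d-1)+\Big\lfloor\frac{r^2}4\Big\rfloor .
\]

For the reverse inequality, let $g$ be a polynomial of degree $d$ with $d$ simple real roots. Put $f_i(x):=(-1)^ig(x+i\varepsilon)$ with $\varepsilon>0$ small. Each $f_i$ has $d-1$ nondegenerate real critical points. If $i-j$ is odd, then $f_i-f_j$ has a root near each root of $g$, and $f_i'f_j'<0$ there. If $i-j$ is even and nonzero, then $(f_i-f_j)/((i-j)\varepsilon)\to\pm g'$, so $f_i-f_j$ has a root near each root of $g'$. Since $g''\ne0$ near those roots, Rolle's theorem again gives $f_i'f_j'<0$. A root of $f_i-f_j$ with $f_i'f_j'<0$ yields a critical point of $L_{\{i,j\}}$ with positive multipliers and Hessian determinant $-(f_i'-f_j')^2\ne0$. Exactly $\lfloor r^2/4\rfloor$ pairs have odd difference, so Lemma \ref{lem:separate} completes the proof.
\end{proof}

The critical points counted so far are spread over many selections. The following theorem shows that the exponents in $d^nr^{n+1}$ cannot be lowered even for the local minimizers of one selection. It also shows that, for fixed $n$, Theorem \ref{th:number} is sharp up to a factor $r^{o(1)}$.

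\begin{theorem}\label{th:single}
There are an absolute constant $c>0$ and numbers $r_0(n)$ with the following property. Let $r\ge r_0(n)$, $d\ge1$ and $K:=d^nr^{n+1}e^{-c\sqrt{\log r}}$. Then for all $F$ in some nonempty open subset of $\pol$,
\begin{enumerate}[\upshape (i)]
\item some $f\in\mc(F)$ has at least $K$ local minimizers;
\item $\#\mc(F)\ge2^K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\phi$ be a continuous selection of affine functions $\ell_i$. Call $p$ a {\itshape pit} of $\phi$ if $p$ is a strict local minimizer and $\phi=\max_{i\in J_p}\ell_i$ near $p$, for some set $J_p$ of indices with $\ell_i(p)=\phi(p)$. For $i\in J_p$ we have $\ell_i(y)+\ell_i(2p-y)=2\phi(p)$. It follows that
\begin{equation}\label{eq:pit}
\min_{i\in J_p}\ell_i(y)<\phi(p)<\phi(y)\qquad\text{for all } y\ne p\text{ near }p .
\end{equation}
Put $m:=\lfloor r/(4n-2)\rfloor$ and $\delta:=e^{-c_0\sqrt{\log m}}$.

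\smallskip
{\itshape Step 1: pits on the line.} Theorem \ref{th:paths} gives a selection $\psi$ of $m$ affine functions with at least $\delta m^2$ breakpoints. Number these functions so that their slopes satisfy $\sigma_1\le\cdots\le\sigma_m$. Assign to each breakpoint a pair $i<j$ of functions representing $\psi$ on its two sides. Then $\sigma_i<\sigma_j$, and the assignment is injective. At most $\delta m^2/2$ pairs have $j-i\le\delta m/2$. So at least $\delta m^2/2$ breakpoints have $j-i>\delta m/2$.

Let $\eta>0$ be smaller than all nonzero gaps between slopes. For such a breakpoint and each $l$ with $i\le l\le j$, one of the numbers $\sigma_l\pm\eta$ lies in $(\sigma_i,\sigma_j)$. Averaging over the $2m$ numbers $\sigma_l\pm\eta$, we find one, say $\sigma$, which separates the two slopes at no fewer than $\delta^2m^2/8$ breakpoints. The slope of $\psi(t)-\sigma t$ is never zero and changes sign at each of them. Hence this function has at least $\delta^2m^2/16-1$ pits.

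\smallskip
{\itshape Step 2: adding a variable.} Given $\phi$, choose $H$ with $H>1+|\phi(p)|$ for all its pits $p$. Let $\chi$ be a continuous function on $\RR$ with $2m$ affine pieces, $m$ of which rise from $-H$ to $H$ inside $[0,1]$. Put
\[
\phi^+(y,t):=\max\{\phi(y)-t,\ \chi(t)\}.
\]
For every pit $p$, each of these rising pieces has an interior point $t_0$ with $\chi(t_0)=\phi(p)-t_0$. Consider $(y,t)\neq(p,t_0)$ near $(p,t_0)$. If $t>t_0$, then $\chi(t)>\chi(t_0)$. If $t\le t_0$, then $\phi(y)-t>\phi(p)-t_0$. So $(p,t_0)$ is a pit of $\phi^+$. Thus $2m$ additional affine functions multiply the number of pits by at least $m$.

Repeating this, we obtain a selection $\phi$ of affine functions $\ell_1,\ldots,\ell_s$ on $\RR^n$, where $s:=(2n-1)m\le r/2$. With $c:=2c_0+1$ and $r\ge r_0(n)$, its number of pits is at least
\[
m^{n-1}\big(\delta^2m^2/16-1\big)\ge r^{n+1}e^{-c\sqrt{\log r}} .
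\]
After rescaling the variables, we may assume that all pits lie in $(-1,1)^n$.

\smallskip
{\itshape Step 3: raising the degree.} Let $T(x):=(T_d(x_1),\ldots,T_d(x_n))$, where $T_d$ is the Chebyshev polynomial of degree $d$. Every pit has $d^n$ preimages under $T$, and $T$ is a local diffeomorphism at each. This gives at least $K$ points $q$. Choose disjoint closed balls $D_q$ centered at them, so small that \eqref{eq:pit} holds with $p=T(q)$ for all $y\in T(\partial D_q)$.

Write $\phi=\max_{I\in\mathcal I}\min_{i\in I}\ell_i$ by Theorem \ref{th:maxmin}. For $F\in\pol$, define two members of $\mc(F)$ by
\[
f:=\max_{I\in\mathcal I}\min_{i\in I}f_i,\qquad h_q:=\min_{i\in J_{T(q)}}f_{s+i}.
\]
Consider the conditions
\begin{equation}\label{eq:open}
f>f(q)\ \text{ and }\ f>h_q\ \text{ on }\partial D_q,\qquad f(q)<h_q(q)\qquad\text{for all }q .
\end{equation}
They define an open subset of $\pol$. It is nonempty, since for small $\varepsilon>0$ it contains every tuple with $f_i=\ell_i\circ T$ and $f_{s+i}=\ell_i\circ T+\varepsilon$ for $i\in[s]$.

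Under \eqref{eq:open}, the function $f$ has a local minimizer inside each $D_q$, which proves (i). On any subfamily of the balls we may replace $f$ by $\max\{f,h_q\}$ without losing continuity. Different subfamilies give different members of $\mc(F)$, which proves (ii).
\end{proof}

We turn to the behavior at infinity. The next theorem sharpens \cite[Theorems 4.3 and 4.4]{GJK}. Neither exponent can be raised, because the $f_i$ have degree at most $d$.

\begin{theorem}\label{th:infinity}
For generic $F$ there are $c,R>0$ such that, for all $f\in\mc(F)$ and $\|x\|\ge R$,
\begin{enumerate}[\upshape (i)]
\item $\slope_f(x)\ge c\|x\|^{d-1}$;
\item $f(x)\ge c\|x\|^d$, provided that $f$ is bounded from below.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h_i$ be the homogeneous part of degree $d$ of $f_i$. Let $\mathscr U$ consist of those $F$ for which, at every unit vector $v$, the gradients $\nabla h_i(v)$ with $h_i(v)=0$ are linearly independent. This set is semi-algebraic, and it is open because the sphere is compact. For each nonempty $J\subseteq[r]$, the map $(F,v)\mapsto(h_i(v))_{i\in J}$ is a submersion on $\pol\times(\RR^n\setminus\{0\})$. By Sard's theorem with parameter \cite[Theorem 1.10]{HaPham}, $\mathscr U$ is dense. Fix $F\in\mathscr U$. Since $\mc(F)$ is finite, it suffices to treat one $f$.

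(i) Suppose that $\|x^{(l)}\|\to\infty$ and $\slope_f(x^{(l)})/\|x^{(l)}\|^{d-1}\to0$. Use \eqref{eq:clarke} to write a subgradient of least norm at $x^{(l)}$ as a convex combination of active gradients. After passing to a subsequence, $I(f,x^{(l)})=J$ is constant, the coefficients tend to some $\mu$, and $x^{(l)}/\|x^{(l)}\|\to v$. In the limit, the numbers $h_i(v)$, $i\in J$, are equal, and
\[
\sum_{i\in J}\mu_i\nabla h_i(v)=0,\qquad\sum_{i\in J}\mu_i=1 .
\]
Taking the scalar product with $v$ and using Euler's formula, we see that the common value of the $h_i(v)$ is $0$. This contradicts $F\in\mathscr U$.

(ii) Let $f>\gamma$ on $\RR^n$ and $\|x\|\ge2R$, with $c,R$ as in (i). Lemma \ref{lem:ekeland} with $\rho=\|x\|/2$ gives a point $y$ with $\|y\|\ge\rho$ and
\[
c\rho^{d-1}\le\slope_f(y)\le(f(x)-\gamma)/\rho .
\]
Thus $f(x)\ge\gamma+c2^{-d}\|x\|^d$, and (ii) follows after adjusting $c$ and $R$.
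\end{proof}

\section{Discussion of error bounds}\label{sec:eb}

For $f\in\mc(F)$, put $S:=\{x\in\RR^n:f(x)\le0\}$ and $[f(x)]_+:=\max\{f(x),0\}$. For generic $F$, \cite[Corollary 5.1]{GJK} bounds $\dist(x,S)$ by a multiple of $[f(x)]_+^\alpha+[f(x)]_+$ with an unspecified $\alpha>0$. Theorem \ref{th:infinity} lets us drop the first term and gain a weight at infinity.

\begin{theorem}
For generic $F$ and every $f\in\mc(F)$ with $S\ne\emptyset$, there is $\bar c>0$ such that
\[
\bar c\,(1+\|x\|)^{d-1}\dist(x,S)\le[f(x)]_+\qquad\text{for all }x\in\RR^n .
\]
\end{theorem}
\begin{proof}
Adding the same constant to all $f_i$ adds it to every $L_J$. So, by Sard's theorem, for generic $F$ no $L_J$ has a real critical point with value $0$. Take such an $F$ for which Theorem \ref{th:infinity} also holds. By Proposition \ref{prop:lagr}, $0$ is not a critical value of $f$. As $\slope_f$ is lower semicontinuous, there are $c_1,\varepsilon>0$ such that
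\begin{equation}\label{eq:slope}
\slope_f(y)\ge c_1(1+\|y\|)^{d-1}\qquad\text{whenever }\|y\|\ge R\text{ or }|f(y)|\le\varepsilon .
\end{equation}
Choose $\theta\in(0,1)$ with $\theta\dist(x,S)\le(1+\|x\|)/2$ for all $x$. For $x\notin S$, apply Lemma \ref{lem:ekeland} with $\gamma=0$ and $\rho=\theta\dist(x,S)$. We obtain $y$ with
\[
0<f(y)\le f(x),\qquad1+\|y\|\ge\tfrac12(1+\|x\|),\qquad\rho\,\slope_f(y)\le f(x).
\]
If $\|x\|\ge2R+1$ or $f(x)\le\varepsilon$, then \eqref{eq:slope} applies to $y$. This gives the inequality with the constant $2^{1-d}c_1\theta$. The remaining points $x\notin S$ form a bounded set on which $f>\varepsilon$, and there it suffices to decrease the constant.
\end{proof}

\section{Conclusions}\label{sec:con}

For $d\ge2$, the optimal generic bound for the number of critical points of all CSP functions equals $\binom{n+r}{n+1}d^n$ up to a factor of at most $2^n$. It is known exactly when $r\le2$, $d=1$ or $n=1$. In fixed dimension, both the largest number of local minimizers of one generic selection and the logarithm of the largest number of selections are $d^nr^{n+1-o(1)}$. The generic orders of growth at infinity are $d-1$ for the slope and $d$ for a selection bounded from below. We leave open the exact value of $M(n,d,r)$ for $n,d\ge2$ and $r\ge3$. The smallest such case is $15\le M(2,2,3)\le19$.

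\end{document}
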